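\documentclass[conference,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{lemma}{Lemma}

\newcommand{\F}{\mathbb F}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newenvironment{Proof}{\medskip\par\noindent{\bf Proof:}\ }{{\mbox{\,$\blacksquare$}\par}\medskip}

\allowdisplaybreaks

\begin{document}

\title{Super-Dense Coding Gain, up to an Additive Constant, for Every Linear PIR Scheme with Three or More Non-Colluding Servers}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study private information retrieval (PIR) from $N$ entangled servers that store arbitrary subsets of the messages. With $N\ge3$ non-colluding servers, we show that every classical scheme with linear decoding that downloads $D$ symbols per desired symbol can be turned into a quantum scheme that downloads at most $\frac D2+\frac32$ qudits per desired symbol. The new scheme has one round, classical queries and zero error. The user holds no entanglement, and the servers share one fixed state, which may be larger than what they transmit. Our additive constant tends to $1$ as $N$ grows, and no constant below $\frac12$ is possible. A version for $T$ colluding servers holds when $N\ge2T+1$. As a result, the best linear rate is asymptotically doubled on every large simple graph without isolated vertices. The download is nearly halved even when many messages are stored with no replication at all. For forests with at least five trees, we achieve the rate $\frac4N$ with one qudit per server. We prove that this is the quantum capacity if the forest also has a perfect matching or has all degrees between one and three.
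\end{abstract}

\section{Introduction}\label{sec:intro}

In private information retrieval (PIR) \cite{chor}, a user downloads one of $K$ messages from $N$ servers, and no server may learn which one. The rate of a scheme is the number of desired symbols per downloaded symbol, and the capacity is the supremum of the rates. The capacity is known when every server stores every message \cite{c_pir}. When the storage is described by a graph, with servers as vertices and messages as edges, the published results are bounds and exact values for particular families, see e.g., \cite{raviv,banawan,sadeh,star4,kong,ge}.

Entanglement lets one qudit carry two classical symbols \cite{superdense}. A gain of the same size appears in several PIR models in which only the servers are entangled \cite{sh_colluding,allaix_mds,aytekin}, and the $N$-sum box \cite{nsumbox} describes the mechanism. The box delivers linear combinations of the servers' inputs, and the available combinations are fixed by the shared state. For any fixed and public linear function, the gain can be obtained at the price of some auxiliary qudits \cite{hu}, see also \cite{meng}. These tools suit PIR schemes whose decoding matrix is the same for all requests. The best graph schemes are not of this kind. Which answers the user combines depends on the desired edge, so the decoding matrix is itself a secret.

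We know of two works on quantum PIR over graphs. Liu, Jia and Jia \cite{liu} note a quantum extension of their general scheme, which gives the rate $2/N$ for two replicas \cite[Cor.~1]{forests}. Nomeir and Ulukus \cite{forests}, whose paper is our starting point, achieve $3/N$ on forests with at least two trees. They also show that the matching $3K_2$ has quantum capacity $4/6$, twice its classical capacity. This leads to the question of which storage patterns admit the super-dense coding gain.

In this paper, we show that all of them do, relative to linear schemes and up to an additive constant in the download cost, provided that there are at least three non-colluding servers. The tool is an $N$-sum box whose transfer matrix is chosen by the user after the state has been distributed, and stays hidden from the servers. We also prove converses that hold for arbitrary server operations. They give the exact capacity $4/N$ for a large class of forests with at least five trees, and the asymptotic capacity for paths, cycles, regular graphs whose girth is large compared with the degree, and storage without replication. In the last case a classical user must download everything, while a user of entangled servers needs about half as much. Unlike \cite{forests}, where the shared state has exactly $N$ qudits, we let the servers share more qudits than they send.

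The construction uses several known ingredients. These are CSS states \cite{cs,steane}, quantum polynomial codes \cite{ab,cgl}, Shamir's secret sharing and its multiplication property \cite{shamir,bgw}, and the packing idea of cross subspace alignment \cite{csa}. What we add is that a server's query selects which subsystem of its share is transmitted, together with an orthogonality condition under which one state serves all queries.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:main} states the results and compares them with earlier ones. Section~\ref{sec:scheme} contains the general conversion, which Section~\ref{sec:example} illustrates. Sections~\ref{sec:forest} and~\ref{sec:norep} treat forests and storage without replication.

\textit{Notations:} We write $[N]=\{1,\ldots,N\}$, $\F_q$ for the field with $q$ elements, $I_d$ for the identity matrix, and $\otimes$ for the Kronecker product. A qudit over a field $\F$ has dimension $|\F|$. The von Neumann entropy $S$ and the mutual information $I$ are taken to base $q$. The star with $K$ leaves is $K_{1,K}$.

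\section{Problem Formulation}\label{sec:model}

The messages $W_1,\ldots,W_K$ are independent and uniform over $\F_q^L$. Server $n\in[N]$ stores a subset $\mathcal W_n$ of them, and each message is stored somewhere. In graph PIR, $W_e$ is stored at the two endpoints of the edge $e$. \emph{All storage graphs in this paper are simple and have no isolated vertices.}

To retrieve $W_\theta$, the user draws private randomness from a finite set. We denote the pair formed by $\theta$ and this randomness by $\omega$. It is independent of the messages. The user sends a classical query $Q_n=Q_n(\omega)$ to server $n$. The scheme is \emph{$T$-private}, $T\ge1$, if the joint distribution of any $T$ queries is the same for all $\theta$. Unless stated otherwise, $T=1$.

In a \emph{classical scheme}, server $n$ returns $A_n\in\F_q^{d_n}$, a function of $Q_n$ and $\mathcal W_n$. The length $d_n$ may depend on $Q_n$. The user must recover $W_\theta$ from $\omega$ and the answers without error. We say that the scheme has \emph{width} $w=\ell/L$ if there are matrices $M_n(\omega)\in\F_q^{\ell\times d_n}$ such that $W_\theta$ is a function of $\omega$ and
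\begin{align}\label{eq:sketch}
 \sum_{n=1}^N M_n(\omega)A_n .
\end{align}
We call the scheme \emph{linear} if \eqref{eq:sketch} can be made equal to $W_\theta$, in which case $w=1$. This holds whenever the answers are linear in the messages.

In a \emph{quantum scheme}, the servers hold finite-dimensional systems $E_1,\ldots,E_N$ in a joint state that is independent of $\omega$ and the messages. The user holds no part of it. Server $n$ applies to $E_n$ a quantum channel determined by $Q_n$ and $\mathcal W_n$, and sends the output $A_n$. This output has dimension $q^{d_n}$, where $d_n$ may again depend on $Q_n$. A measurement determined by $\omega$ must return $W_\theta$ with probability one.

In both settings we define
\begin{align}
 D_n=\frac{\mathbb E[d_n]}{L},\qquad D=\sum_{n=1}^N D_n .
\end{align}
By privacy, these do not depend on $\theta$. We call $D$ the \emph{cost} and $1/D$ the \emph{rate}. For $T=1$, the suprema of the rates of linear, classical and quantum schemes, over all $q$ and $L$, are denoted by $C_{\rm L}\le C_{\rm C}\le C_Q$.

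A \emph{small-star cover} of a graph is a spanning subgraph whose components are stars with one, two or three leaves. A perfect matching is such a cover. Every graph of maximum degree at most three has one, because a minimal spanning subgraph without isolated vertices is a union of stars.

\section{Main Results}\label{sec:main}

\begin{theorem}\label{thm:main}
Consider any storage pattern and any $T$-private classical scheme with cost $D$ and width $w$. For every integer $k\ge1$ with $2k+2T-1\le N$, there is a $T$-private quantum scheme with cost
\begin{align}\label{eq:maincost}
 \frac D2+w\left(1+\frac{2T-1}{2k}\right).
\end{align}
In particular, for $T=1$ and $N\ge3$,
\begin{align}\label{eq:maincap}
 \frac1{C_Q}\le\frac1{2C_{\rm L}}+1+\epsilon_N,\quad
 \epsilon_N=\frac{1}{2\lfloor\frac{N-1}2\rfloor}\le\frac12 .
\end{align}
\end{theorem}

The scheme is in Section~\ref{sec:scheme}. On forests, the additive term can often be removed.

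\begin{theorem}\label{thm:forest}
Let $G$ be a forest with $N\ge5$ vertices and $c$ trees, and let $N'=N+\max\{5-c,0\}$. For every prime $p>N$, there is a quantum scheme over $\F_{p^2}$ with $L=4$ that downloads $N'$ qudits and uses a shared state of $6N'-25$ qudits. If $c\ge5$, each server sends exactly one qudit.

If $G$ has a small-star cover, then $C_{\rm C}=2/N$ and
\begin{align}
 \frac4{N'}\le C_Q\le\frac4N .
\end{align}
Thus $C_Q=4/N=2C_{\rm C}$ if, in addition, $c\ge5$.
\end{theorem}

The scheme and the converse are in Section~\ref{sec:forest}. For example, a path with $N\ge5$ vertices has $\frac4{N+4}\le C_Q\le\frac4N$.

\begin{theorem}\label{thm:norep}
Suppose that $N\ge3$ and that each message is stored at exactly one server. Then $C_{\rm C}=C_{\rm L}=1/K$, whereas
\begin{align}\label{eq:norep}
 \frac K2+\frac12\le\frac1{C_Q}\le\frac K2+1+\epsilon_N .
\end{align}
\end{theorem}

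The proof is in Section~\ref{sec:norep}. The lower bound shows that $1+\epsilon_N$ in \eqref{eq:maincap} cannot be replaced by a constant below $\frac12$.

The corollaries below use Lemma~\ref{lem:star} of Section~\ref{sec:forest}. It says that in every quantum scheme on a graph, a vertex $u$ with distinct neighbors $v_1,\ldots,v_m$ satisfies
\begin{align}\label{eq:star}
 D_u+\sum_{j=1}^m(m+1-j)D_{v_j}\ge\frac m2 ,
\end{align}
and that the right side can be doubled for classical schemes.

\begin{corollary}[\bf General graphs]\label{cor:graphs}
As $N\to\infty$, uniformly over graphs with $N$ vertices,
\begin{align}\label{eq:allgraphs}
 C_Q\ge(2-o(1))\,C_{\rm L}\ge\left(\frac83-o(1)\right)\frac1N .
\end{align}
For the star $K_{1,K}$,
\begin{align}\label{eq:starcap}
 \frac{1-o(1)}{\sqrt K}\le C_Q\le\frac{\sqrt2+o(1)}{\sqrt K}.
\end{align}
\end{corollary}

\begin{Proof}
Let $\Delta$ be the maximum degree and $\nu$ the matching number. Summing \eqref{eq:star} with $m=1$ over a matching gives $1/C_Q\ge\nu/2$. Averaging \eqref{eq:star} over all ordered $m$-tuples of neighbors of a vertex of degree $\Delta$ gives $1/C_Q\ge m/2$ whenever $m(m+1)\le2\Delta$. This proves the upper bound in \eqref{eq:starcap}.

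Every vertex has a neighbor in a maximum matching, so $N\le2\nu\Delta$. Hence $C_{\rm L}\le C_Q\to0$ uniformly. By \eqref{eq:maincap}, $C_Q\ge2C_{\rm L}/(1+3C_{\rm L})$, which is the first inequality in \eqref{eq:allgraphs}. The remaining bounds follow from two known linear schemes. One has rate $(\frac43-o(1))/N$ on every graph \cite[Cor.~1.13]{ge}, and the other has rate $(\frac12-o(1))/\sqrt K$ on $K_{1,K}$ \cite{sadeh}.
\end{Proof}

\begin{corollary}[\bf Regular graphs]\label{cor:girth}
A $\Delta$-regular graph with $\Delta\ge2$ and girth $g$ satisfies
\begin{align}
 \frac N4\le\frac1{C_Q}\le\frac N4+\frac{\Delta N}{2g}+\frac32 .
\end{align}
If $\Delta/g\to0$, as for long cycles, then $C_Q=(4-o(1))/N$ and $C_Q/C_{\rm C}\to2$.
\end{corollary}

\begin{Proof}
\emph{Converse:} Summing \eqref{eq:star} with $m=1$ over all edges gives $1/C_Q\ge N/4$, and likewise $1/C_{\rm C}\ge N/2$.

\emph{Achievability:} By \eqref{eq:maincap}, it suffices to give a linear scheme with cost at most $N/2+\Delta N/g$. Let $s=\lceil g/2\rceil-1$ and $L=2s+2$. For each incident edge $e$, a server receives distinct positions $(\pi_{e,0},\ldots,\pi_{e,s})$ in $[L]$. It returns each symbol $W_e(\pi_{e,0})$ separately, and the sum $\sum_eW_e(\pi_{e,j})$ for each $j\in[s]$.

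Let $\theta=\{u,v\}$, and let the depth of a vertex be its distance from $\{u,v\}$. The tuples are drawn independently for different edges. For $\theta$, the endpoints receive the two halves of a uniform permutation of $[L]$. For any other edge, both endpoints receive the same uniform tuple, with one exception. If their depths are $j-1$ and $j$ with $j\le s$, then entries $0$ and $j$ are exchanged at the deeper endpoint. Each server sees independent uniform tuples, so the scheme is private.

Since $g>2s$, the vertices of depth less than $s$ induce a tree. Fix $j\in[s]$, and add the $j$th sums of the vertices of depth less than $j$ on $u$'s side of $\theta$, with signs alternating by depth. The edges between these vertices cancel. An edge to depth $j$ contributes a symbol that its deeper endpoint has sent separately. What remains is the symbol of $W_\theta$ in the $j$th sum of $u$. The user thus gets $s+1$ symbols of $W_\theta$ through $u$, and the other $s+1$ through $v$. The cost is $N(s+\Delta)/(2s+2)\le N/2+\Delta N/g$.
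\end{Proof}

On forests of bounded degree, the comparison extends to nonlinear classical schemes.

\begin{corollary}\label{cor:nonlinear}
For forests of maximum degree at most a fixed $\Delta$, we have $C_Q\ge(2-O(N^{-1/2}))\,C_{\rm C}$ as $N\to\infty$.
\end{corollary}

\begin{Proof}
Take any classical scheme with cost $D$. We may assume $d_n\le\Delta L$, since a server can send its whole storage. Let $s=\lceil\sqrt N\rceil$, root the trees, and repeatedly detach a minimal rooted subtree with at least $s$ vertices. This cuts at most $N/s$ edges and leaves pieces with at most $\Delta s$ vertices each.

Run the scheme with the cut messages replaced by zero, and download these messages separately in full. The answers from a piece now depend only on the messages inside it. If $\theta$ is in a piece, the user needs only the answers from that piece, because it can compute the answers that the other servers would give if all other messages were zero, and then decode as before. The new scheme therefore has width $\Delta^2s$ and cost at most $D+N/s$. Theorem~\ref{thm:main} gives $1/C_Q\le1/(2C_{\rm C})+O(\sqrt N)$. Finally, summing \eqref{eq:star} with $m=1$ over the $K\ge N/2$ edges gives $1/C_{\rm C}\ge N/(4\Delta)$.
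\end{Proof}

\begin{remark}
The rate in Theorem~\ref{thm:forest} exceeds the rate $3/N$ of \cite{forests} whenever $N>3(5-c)$, and $c=1$ is allowed. The schemes of \cite{forests} use less entanglement, and they remain better on some small forests, such as $3K_2$. For large general graphs, \eqref{eq:allgraphs} improves on the rate $2/N$ obtained from \cite{liu}.
\end{remark}

\begin{remark}
Suppose that each server selects its $d_n$ qudits without using the messages, and then encodes by a Pauli operator. All $N$-sum box schemes and all schemes in this paper have this form. Sending the $2d_n$ Pauli labels instead is a classical scheme, since the user can compute the state it would have received. Hence no scheme of this form has rate above $2C_{\rm C}$. We do not determine whether general quantum schemes obey the same limit. We also leave open the constant in \eqref{eq:starcap} and the exact additive term in \eqref{eq:norep}.
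\end{remark}

\section{Scheme for Theorem~\ref{thm:main}}\label{sec:scheme}

Let $\chi$ be a nontrivial additive character of a finite field $\F$. For row vectors $x,y,z\in\F^m$, define
\begin{align}
 X(x)\ket y=\ket{y+x},\qquad Z(z)\ket y=\chi(zy^\top)\ket y .
\end{align}
These operators satisfy
\begin{align}\label{eq:comm}
 Z(z)X(x)=\chi(zx^\top)X(x)Z(z).
\end{align}
The next lemma contains all the quantum operations that our schemes need. One server may act as several transmitters.

\begin{lemma}\label{lem:box}
Suppose that for every $\omega$ in a finite set and every transmitter $i$, we are given matrices
\begin{align}
 U_i(\omega),V_i(\omega)\in\F^{d_i\times m_i},\qquad P_i(\omega)\in\F^{\ell_0\times d_i},
\end{align}
where $d_i$ may depend on $\omega$, but $m_i$ and $\ell_0$ do not. Assume that each $U_i(\omega)V_i(\omega)^\top$ is invertible, and that
\begin{align}\label{eq:orth}
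 \sum_iP_i(\omega)U_i(\omega)V_i(\omega')^\top P_i(\omega')^\top=0
\end{align}
for all pairs $\omega,\omega'$. Then there is a state, independent of $\omega$ and with $m_i$ qudits at transmitter $i$, that has the following property. Transmitter $i$, knowing only $U_i(\omega)$, $V_i(\omega)$ and two input columns $a_i,b_i\in\F^{d_i}$, can send $d_i$ qudits so that a user who knows $\omega$ obtains
\begin{align}\label{eq:boxout}
 \sum_iP_i(\omega)a_i\quad\text{and}\quad\sum_iP_i(\omega)b_i
\end{align}
with certainty.
\end{lemma}

\begin{Proof}
Place the matrices $P_iU_i$ side by side to form $G_X(\omega)$, and the matrices $P_iV_i$ to form $G_Z(\omega)$. Let $\mathcal C$ be a subspace that contains the rows of every $G_X(\omega)$ and is orthogonal to the rows of every $G_Z(\omega')$. By \eqref{eq:orth}, the span of the rows of all the $G_X(\omega)$ is such a subspace. The shared state is
\begin{align}
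 \ket{\mathcal C}=|\mathcal C|^{-1/2}\sum_{y\in\mathcal C}\ket y .
\end{align}
Fix $\omega$. For $s\in\F^{1\times\ell_0}$, the operators $X(sG_X)$ and $Z(sG_Z)$ fix $\ket{\mathcal C}$, and all of them commute.

Since $U_iV_i^\top$ is invertible, $\F^{m_i}$ is the direct sum of the row space $\mathcal U_i$ of $U_i$ and $\mathcal K_i=\{y:V_iy^\top=0\}$. The relabeling $\ket{y_1+y_2}\mapsto\ket{y_1}\ket{y_2}$, for $y_1\in\mathcal U_i$ and $y_2\in\mathcal K_i$, splits the share of transmitter $i$ into two subsystems. The first consists of $d_i$ qudits. If $x$ is in the row space of $U_i$ and $z$ is in that of $V_i$, then $X(x)$ and $Z(z)$ act only on the first subsystem.

Transmitter $i$ chooses $x_i$ and $z_i$ in these two row spaces with
\begin{align}
 V_ix_i^\top=b_i,\qquad U_iz_i^\top=-a_i ,
\end{align}
which is possible by invertibility. It applies $X(x_i)Z(z_i)$ and sends the first subsystem. By \eqref{eq:comm}, the global state is now an eigenvector of $X(sG_X)$ and of $Z(sG_Z)$, with eigenvalues
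\begin{align}
 \chi\Big(s\sum_iP_ia_i\Big)\quad\text{and}\quad\chi\Big(s\sum_iP_ib_i\Big),
\end{align}
respectively. These operators act only on the transmitted subsystems, so the user can measure them jointly. Their eigenvalues, as $s$ varies, determine \eqref{eq:boxout}.
\end{Proof}

For a single $\omega$ and $U_i=V_i=I$, condition \eqref{eq:orth} is the self-orthogonality condition of an $N$-sum box \cite{nsumbox,hu}. Imposing it also for $\omega\ne\omega'$ allows one state to serve every request.

\subsection{Parameters}

Let $J=2k+2T-1$ and $\ell=wL$. Let $\F_0$ be a finite extension of $\F_q$ containing distinct elements $\alpha_1,\ldots,\alpha_J,\beta_1,\ldots,\beta_k$. Let $\F=\F_0(\xi)$ have degree $\ell+1$ over $\F_0$, and let $\eta$ be its degree over $\F_q$.

We use messages of length $2k\eta L$, and run the classical scheme on their $2k\eta$ blocks with the same queries. After fixing a basis of $\F$ over $\F_q$, the answers of server $n$ in $\eta$ runs form one vector in $\F^{d_n}$. The matrix $M_n$ has entries in $\F_q$, so multiplying this vector by $M_n$ acts on each run separately. Server $n$ therefore holds $2k$ vectors $a_{n,j},b_{n,j}\in\F^{d_n}$, $j\in[k]$, and the user needs
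\begin{align}\label{eq:need}
 \sum_nM_na_{n,j},\qquad\sum_nM_nb_{n,j},\qquad j\in[k].
\end{align}
Let $\bar d$ be the largest possible value of any $d_n$. Define $\Pi_n=[I_{d_n}\ 0]\in\F_q^{d_n\times\bar d}$ and
\begin{align}
 M=[M_1\Pi_1\ \cdots\ M_N\Pi_N]\in\F_q^{\ell\times N\bar d}.
\end{align}

By Lagrange interpolation, there are $\lambda_{j,h}\in\F_0$ such that every polynomial $f$ of degree at most $J-1$ satisfies
\begin{align}
 \sum_{h=1}^J\lambda_{j,h}f(\alpha_h)&=f(\beta_j),\qquad j\in[k],\label{eq:lag}\\
 \sum_{h=1}^J\mu_hf(\alpha_h)&=\text{coefficient of $z^{J-1}$ in $f$},\label{eq:top}
\end{align}
where $\mu_h=\prod_{h'\ne h}(\alpha_h-\alpha_{h'})^{-1}\ne0$. Let $\phi_1,\ldots,\phi_k$ be the polynomials of degree less than $k$ with $\phi_i(\beta_j)=\delta_{ij}$.

\subsection{Queries and Encoding}

In addition to the classical queries, the user draws independent uniform matrices $R_{j,\tau}\in\F_0^{\ell\times N\bar d}$, which we include in $\omega$. It forms
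\begin{align}\label{eq:shares}
 Y_j(z)=M+(z-\beta_j)\sum_{\tau=0}^{T-1}z^\tau R_{j,\tau},\quad j\in[k],
\end{align}
and sends $Y_1(\alpha_h),\ldots,Y_k(\alpha_h)$ to server $h$, for each $h\in[J]$.

We apply Lemma~\ref{lem:box} over $\F$ with $\ell_0=k\ell$ and two kinds of transmitters. Each server $n$ acts as a \emph{data transmitter}. Its inputs are the stacked vectors $(a_{n,j})_j$ and $(b_{n,j})_j$, and
\begin{align}
 U_n=V_n=I_k\otimes\Pi_n,\qquad P_n=I_k\otimes M_n .
\end{align}
Each server $h\in[J]$ also acts as a \emph{helper}, with zero inputs and
\begin{align}
 \hat U_h&=\big[\,Y_1(\alpha_h)\ \cdots\ Y_k(\alpha_h)\ \ I_\ell\,\big],\\
 \hat V_h&=\big[-\lambda_{1,h}Y_1(\alpha_h)\ \cdots\ -\lambda_{k,h}Y_k(\alpha_h)\ \ \xi\mu_hI_\ell\big],\\
 \hat P_h&=[\phi_1(\alpha_h),\ldots,\phi_k(\alpha_h)]^\top\otimes I_\ell .
\end{align}
Every server can compute its $U$ and $V$ matrices from its own query. It does not need $P_n$.

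\subsection{Decoding}

We check the two hypotheses of Lemma~\ref{lem:box}. For a data transmitter, $U_nV_n^\top$ is the identity. For a helper, $\hat U_h\hat V_h^\top=B+\xi\mu_hI_\ell$, where $B$ has entries in $\F_0$. The determinant of this matrix is the value at $\xi$ of a polynomial over $\F_0$ of degree exactly $\ell$. It is nonzero because $\xi$ has degree $\ell+1$.

For \eqref{eq:orth}, let primes mark the quantities that belong to $\omega'$. The data transmitters contribute $I_k\otimes MM'^\top$. Block $(i,i')$ of the contribution of the helpers is
\begin{align}
 &-\sum_{j=1}^k\sum_{h=1}^J\lambda_{j,h}\big(\phi_i\phi_{i'}Y_jY_j'^\top\big)(\alpha_h)\nonumber\\
 &\qquad+\xi\sum_{h=1}^J\mu_h(\phi_i\phi_{i'})(\alpha_h)\,I_\ell .
\end{align}
The last sum vanishes by \eqref{eq:top}, since $2k-2<J-1$. The entries of $\phi_i\phi_{i'}Y_jY_j'^\top$ have degree at most $2k-2+2T=J-1$. By \eqref{eq:lag}, the block equals
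\begin{align}
 -\sum_{j=1}^k\phi_i(\beta_j)\phi_{i'}(\beta_j)MM'^\top=-\delta_{ii'}MM'^\top .
\end{align}
The two contributions cancel. Hence the user obtains \eqref{eq:need}, and decodes every block of $W_\theta$.

\subsection{Privacy and Cost}

A set of $T$ servers sees at most $T$ evaluations of each $Y_j$, at distinct points other than $\beta_j$. By \eqref{eq:shares}, these evaluations are jointly uniform for every value of $\theta$ and of the classical randomness. The classical queries of the set have a distribution that does not depend on $\theta$, so the new scheme is $T$-private.

A message consists of $2kL$ symbols of $\F$, and the user downloads $k\sum_nd_n+J\ell$ qudits over $\F$. The cost is $D/2+wJ/(2k)$, which is \eqref{eq:maincost}. Taking $T=w=1$ and $k=\lfloor(N-1)/2\rfloor$ gives \eqref{eq:maincap}.

\section{Illustrative Example}\label{sec:example}

Let four servers store one message each, with no replication. The classical scheme downloads all four messages. Its decoding matrix $M$ is the unit row vector $e_\theta$, which would reveal the request. Take $k=T=\ell=1$, $\F_0=\F_5$, $\F=\F_{25}$, $\beta_1=0$ and $\alpha_h=h$. Then $(\lambda_{1,h})_h=(3,-3,1)$ and $(\mu_h)_h=(\frac12,-1,\frac12)$. Write $W_n=(a_n,b_n)\in\F^2$.

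For each $n\in[4]$, the servers share the state proportional to
\begin{align}\label{eq:exstate}
 \sum_{x,t\in\F}\ket x\ket{x+t}\ket{x+2t}\ket{x+3t}.
\end{align}
Server $n$ holds the first qudit, and the helpers $1,2,3$ hold the other three. The helpers also share one GHZ state, proportional to $\sum_t\ket{t,t,t}$.

The user draws $r\in\F_5^4$ uniformly and sends $y_h=e_\theta+hr$ to helper $h$. Each $y_h$ is uniform. The helper forms
\begin{align}
 \hat U_h=[y_h,\ 1],\qquad \hat V_h=[-\lambda_{1,h}y_h,\ \xi\mu_h],
\end{align}
and sends the one-qudit subsystem that these vectors select from its five qudits. Server $n$ applies $X(b_n)Z(-a_n)$ to the first qudit of its state \eqref{eq:exstate} and sends it.

The vector $(e_\theta,\hat U_1,\hat U_2,\hat U_3)$ lies in the support $\mathcal C$ of the shared state. The vector $(e_\theta,\hat V_1,\hat V_2,\hat V_3)$ is orthogonal to $\mathcal C$, because $\sum_h\mu_h=0$ and
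\begin{align}
 \sum_{h=1}^3\lambda_{1,h}(e_\theta+hr)(x+ht)^\top=e_\theta x^\top
\end{align}
for all $x,t\in\F^4$. Measuring the corresponding $X$ and $Z$ operators gives $a_\theta$ and $b_\theta$. The user has downloaded seven qudits, so the rate is $2/7$. The classical capacity is $1/4$.

\section{Proof of Theorem~\ref{thm:forest}}\label{sec:forest}

Here the helpers are five tree roots, and the qudit that each of them sends also carries its data. If $c<5$, we add $5-c$ dummy trees, each a single vertex with zero inputs. They are simulated by distinct non-root servers, which exist because $N\ge5$. There are now $N'$ transmitters and at least five trees, and no server acts as more than one helper.

\subsection{Queries and Encoding}

Let $\F=\F_{p^2}$, and write $W_e=(W_e^{a},W_e^{b})$ with both parts in $\F^2$. We start from the cancellation pattern used for paths in \cite{kong} and for forests in \cite{forests}. Independently for each edge $e=\{u,v\}$, the user sends row vectors $x_{u,e},x_{v,e}\in\F^2$ to the respective endpoints. If $e\ne\theta$, then $x_{u,e}=-x_{v,e}$ is a uniform nonzero vector. If $e=\theta$, they are the rows of a uniform invertible matrix. The inputs of server $n$ are
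\begin{align}
 a_n=\sum_{e\ni n}x_{n,e}W_e^{a},\qquad b_n=\sum_{e\ni n}x_{n,e}W_e^{b}.
\end{align}

Root every tree. Give tree $i$ a label $\alpha_i\in\F_p$, with $\alpha_1,\ldots,\alpha_5$ distinct, and let $i(n)$ be the tree containing $n$. The root of tree $h\in[5]$ is helper $h$. Let $\mathcal N$ be the set of the other $N'-5$ vertices. Deleting $\theta$ separates a nonempty set $\mathcal B_\theta\subseteq\mathcal N$ from its root, and $|\mathcal B_\theta|<p$. Define the row vector $\gamma\in\F_p^{\mathcal N}$ by
\begin{align}
 \gamma_n=\begin{cases}
 \alpha_{i(n)}+|\mathcal B_\theta|^{-1},&n\in\mathcal B_\theta,\\
 \alpha_{i(n)},&n\notin\mathcal B_\theta .
 \end{cases}
\end{align}
The shift is chosen so that
\begin{align}\label{eq:Gamma}
 \Gamma=\sum_{n\in\mathcal N}\gamma_n=1+\sum_{n\in\mathcal N}\alpha_{i(n)}
\end{align}
does not depend on $\theta$.

Let $\mu_1,\ldots,\mu_5$ be as in \eqref{eq:top} with $J=5$, and fix $\xi\in\F\setminus\F_p$. By solving a Vandermonde system, fix public constants $\kappa_1,\ldots,\kappa_5\in\F_p$ with
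\begin{align}\label{eq:kappa}
 \sum_{h=1}^5\kappa_h\,(1,\alpha_h,\alpha_h^2)=(-|\mathcal N|,-\Gamma,0).
\end{align}
The user draws $r\in\F_p^{\mathcal N}$ uniformly and independently, and sends $y_h=\alpha_h\gamma+r$ to helper $h$. We apply Lemma~\ref{lem:box} with
\begin{align}
 U_n=V_n=1,\qquad P_n=[1,\gamma_n]^\top
\end{align}
for $n\in\mathcal N$. For helper $h$ we take $P_h=[1,\alpha_h]^\top$ and
\begin{align}
 U_h=[y_h,\ 1],\qquad V_h=[-\mu_hy_h,\ \kappa_h+\xi\mu_h].
\end{align}
Each transmitter sends one qudit. The shared state has $|\mathcal N|+5(|\mathcal N|+1)=6N'-25$ qudits. For every $\theta$, a server sees independent uniform nonzero rows $x_{n,e}$ and at most one vector $y_h$, which is uniform and independent of these rows. Hence the scheme is private.

\subsection{Decoding}

The scalar $U_hV_h^\top$ lies in $\xi\mu_h+\F_p$, so it is nonzero. By \eqref{eq:Gamma}, the contribution of $\mathcal N$ to \eqref{eq:orth} is
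\begin{align}\label{eq:datapart}
 \sum_{n\in\mathcal N}\begin{bmatrix}1&\gamma_n'\\ \gamma_n&\gamma_n\gamma_n'\end{bmatrix}
 =\begin{bmatrix}|\mathcal N|&\Gamma\\ \Gamma&\gamma\gamma'^\top\end{bmatrix}.
\end{align}
Put $f(z)=(z\gamma+r)(z\gamma'+r')^\top-\xi$. The helpers contribute
\begin{align}\label{eq:helperpart}
 \sum_{h=1}^5\big(\kappa_h-\mu_hf(\alpha_h)\big)
 \begin{bmatrix}1&\alpha_h\\ \alpha_h&\alpha_h^2\end{bmatrix}.
\end{align}
The polynomial $f$ has degree at most two, and its coefficient of $z^2$ is $\gamma\gamma'^\top$. By \eqref{eq:top}, the sum $\sum_h\mu_h\alpha_h^jf(\alpha_h)$ is $0$ for $j=0,1$, and is $\gamma\gamma'^\top$ for $j=2$. Together with \eqref{eq:kappa}, this shows that \eqref{eq:helperpart} is the negative of \eqref{eq:datapart}. Thus Lemma~\ref{lem:box} applies.

The two endpoints of an edge $e\ne\theta$ have the same vector $P_n$, so $W_e$ cancels from the outputs. For $\theta=\{u,v\}$, the first output is therefore
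\begin{align}\label{eq:forestdec}
 \sum_nP_na_n=\begin{bmatrix}P_u&P_v\end{bmatrix}
 \begin{bmatrix}x_{u,\theta}\\x_{v,\theta}\end{bmatrix}W_\theta^{a}.
\end{align}
Since $\det[P_u\ P_v]=\pm|\mathcal B_\theta|^{-1}\ne0$, the user recovers $W_\theta^{a}$. The second output gives $W_\theta^{b}$ in the same way, and the rate is $4/N'$. Sending the symbols $a_n$ classically and using \eqref{eq:forestdec} also shows that $C_{\rm C}\ge2/N$.

\subsection{Converse}

Let $E_{-n}$ denote the initial shares of all servers other than $n$. Consider the state of the messages, $A_n$ and $E_{-n}$ after only server $n$ has acted. We write $I_n$ and $S_n$ for mutual information and entropy in this state, averaged over $Q_n$. By privacy, these quantities do not depend on $\theta$. In this state, $E_{-n}$ is independent of the messages. We use data processing and the standard bound \cite{nc}
\begin{align}\label{eq:dim}
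 I(A;B\mid C)\le2\log_q\dim A ,
\end{align}
in which the factor $2$ can be dropped if $A$ is classical.

The following lemma is a quantum version of the neighborhood bound of Sadeh, Gu and Tamo \cite{sadeh}. The case $m=1$ is the cut-set bound used in \cite{forests}.

\begin{lemma}\label{lem:star}
In any quantum scheme on a graph, \eqref{eq:star} holds for every vertex $u$ and distinct neighbors $v_1,\ldots,v_m$. For a classical scheme, it holds with $m$ in place of $m/2$.
\end{lemma}

\begin{Proof}
Let $e_j=\{u,v_j\}$, and let $\mathcal Z_i$ consist of all messages except $W_{e_1},\ldots,W_{e_i}$. Take $\theta=e_i$ and fix $\omega$. Correctness and \eqref{eq:dim} give
\begin{align}
 L&=I(W_{e_i};A_{[N]}\mid\mathcal Z_i)\\
 &\le I(W_{e_i};A_{[N]\setminus\{v_1,\ldots,v_i\}}\mid\mathcal Z_i)+2\sum_{j\le i}d_{v_j}.
\end{align}
The servers outside $\{u,v_1,\ldots,v_i\}$ store only messages in $\mathcal Z_i$. Given $\mathcal Z_i$, their answers result from a channel acting on $E_{-u}$. Applying data processing and averaging over $\omega$, we get
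\begin{align}
 L\le I_u(W_{e_i};A_uE_{-u}\mid\mathcal Z_i)+2L\sum_{j\le i}D_{v_j}.
\end{align}
We now sum over $i\in[m]$. By the chain rule and \eqref{eq:dim}, the information terms add up to
\begin{align}
 I_u(W_{e_1},\ldots,W_{e_m};A_u\mid E_{-u},\mathcal Z_m)\le2LD_u .
\end{align}
Dividing by $2L$ gives \eqref{eq:star}. For a classical scheme, both uses of \eqref{eq:dim} hold without the factor $2$.
\end{Proof}

Consider a star of the cover with center $u$ and $t$ leaves, and let $\Lambda$ be the sum of $D_v$ over its leaves. Averaging \eqref{eq:star} over single leaves, and over ordered pairs of leaves when $t\ge2$, gives
\begin{align}
 D_u+\frac{\Lambda}{t}\ge\frac12,\qquad D_u+\frac{3\Lambda}{t}\ge1 .
\end{align}
Use the first inequality if $t=1$, the mean of the two if $t=2$, and the second if $t=3$. In each case, $D_u+\Lambda\ge(t+1)/4$. Summing over the cover gives $D\ge N/4$. The same argument gives $D\ge N/2$ for classical schemes, which completes the proof of Theorem~\ref{thm:forest}.

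\section{Proof of Theorem~\ref{thm:norep}}\label{sec:norep}

Downloading all messages is a linear scheme with cost $K$. The upper bound in \eqref{eq:norep} thus follows from \eqref{eq:maincap}.

For the converse, let server $n$ store $K_n$ messages, and let $W_\theta$ be one of them. The other answers are produced from $E_{-n}$ and from messages that are independent of $(\mathcal W_n,A_n,E_{-n})$. Correctness and data processing give $I_n(W_\theta;A_nE_{-n})\ge L$. The messages are independent, so these bounds add, as in the bound for random access codes \cite{nayak}. Hence
\begin{align}\label{eq:all}
 I_n(\mathcal W_n;A_n\mid E_{-n})=I_n(\mathcal W_n;A_nE_{-n})\ge K_nL .
\end{align}
For classical schemes this implies $D_n\ge K_n$, so $C_{\rm C}=C_{\rm L}=1/K$.

For quantum schemes, define the slack $\sigma_n=(2D_n-K_n)L$. By \eqref{eq:dim} and \eqref{eq:all},
\begin{align}
 I_n(A_n;E_{-n})&=I_n(A_n;E_{-n}\mathcal W_n)-I_n(A_n;\mathcal W_n\mid E_{-n})\nonumber\\
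 &\le\sigma_n .\label{eq:slack1}
\end{align}
The Araki--Lieb inequality, applied for each value of $\mathcal W_n$, gives $-S_n(A_n\mid E_{-n}\mathcal W_n)\le S_n(A_n\mid\mathcal W_n)$. Also, $S_n(A_n\mid E_{-n})\le S_n(A_n)\le LD_n$. Thus \eqref{eq:all} implies $K_nL\le LD_n+S_n(A_n\mid\mathcal W_n)$, and
\begin{align}\label{eq:slack2}
 I_n(\mathcal W_n;A_n)\le LD_n-S_n(A_n\mid\mathcal W_n)\le\sigma_n .
\end{align}

Fix $\theta$, and number the servers so that server $1$ stores $W_\theta$. For each $\omega$, correctness and the chain rule give
\begin{align}
 L&\le I(\mathcal W_1;A_1)+\sum_{n=2}^NI(\mathcal W_1;A_n\mid A_{[n-1]})\\
 &\le I(\mathcal W_1;A_1)+\sum_{n=2}^NI(A_n;\mathcal W_1A_{[n-1]}).
\end{align}
For $n\ge2$, the system $\mathcal W_1A_{[n-1]}$ is produced from $E_{-n}$ and from messages that server $n$ does not store. After averaging over $\omega$, the $n$th term is therefore at most $I_n(A_n;E_{-n})$. By \eqref{eq:slack1} and \eqref{eq:slack2},
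\begin{align}
 L\le\sum_{n=1}^N\sigma_n=(2D-K)L .
\end{align}
Hence $D\ge(K+1)/2$, which proves Theorem~\ref{thm:norep}.

\end{document}
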